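# Sharp Counter Budgets: How Much Partial Linkage Finite-Sample Decisions Require

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that keeps the two margins of a paired table can add joint counters to protect a statistical decision. RCShift (Cao et al. 2026) showed that the decision may need fewer counters than reconstruction does. Its only general bound is the cycle rank of the support, which grows with the table. We determine how far this bound can be improved for a test between two laws, at fixed size and power and unit counter costs. Suppose the full table needs at most $K$ records, with $K$ large. Allow the stored experiment between $K^{3/4}$ and a fixed multiple of $K$ extra records. Over supports of all sizes in which two rows, or two columns, share at most $r$ neighbors, the worst-case number of counters is $\Theta(r^2K^3)$. Over supports of girth at least 8, 12, and 16, it is $\Theta(K^2)$, $\Theta(K^{3/2})$, and $\Theta(K^{4/3})$. For fixed large $K$ and just two extra records, a class of supports has a bounded budget exactly when $r$ is bounded on the class. With no extra record, the budget is unbounded even for $r=1$.

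## 1 Introduction

Linkage storage has two natural scales. One is the size of the support graph, whose edges are the permitted cells of the table. The other is the number of records that a decision needs. Universal reconstruction is governed by the first, since it takes one counter per independent cycle. Can the number of counters needed for a decision be governed by the second?

Cao et al. (2026) introduced this storage problem and the RCShift compiler. Their witness preserves a four-record decision with one counter, where reconstruction takes two. Their default loss certificate requires that the sample probably avoid a set of cells meeting every unstored cycle. It can therefore demand nearly all reconstruction counters when the laws are diffuse.

A cycle causes a decoding error only if the sample occupies every second cell on it. This event is much rarer than touching the cycle. We bound its total probability through the *codegree* $r$, the largest number of neighbors shared by two vertices. We then show that the resulting budget cannot be improved in order.

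Consider two laws whose full experiment needs at most $K$ records. Fix size and power, use unit costs, and let $K$ be large. If between $K^{3/4}$ and a fixed multiple of $K$ extra records are allowed, the worst-case budgets are as follows.

| Supports, of any size | Worst-case number of counters |
|---|---|
| Codegree at most $r$ | $\Theta(r^2K^3)$ |
| Girth at least 8 | $\Theta(K^2)$ |
| Girth at least 12 | $\Theta(K^{3/2})$ |
| Girth at least 16 | $\Theta(K^{4/3})$ |
| Any class of unbounded codegree | Unbounded |

Our contributions are the following.

1. **Size-free certification.** A weighted cycle inequality gives a closed-form deficiency certificate for any family. For two laws and at least two extra records, it gives a budget depending only on $r$, $K$, and the target.
2. **Matching lower bounds.** Sufficiently dense subtables force a constant fraction of their cells to be stored. These bounds apply to every counter selection and every test.
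3. **Limits of size-free storage.** Bounded codegree is necessary, and so is some record allowance. Two extra records can reduce the budget from an arbitrarily large cycle rank to zero.

## 2 Related Work

**Linkage storage and sparse recovery.** The model and the budgets $b_{\rm preserve}\le b_{\rm task}\le b_{\rm universal}$ are due to Cao et al. (2026). Zhao et al. (2018) show that a graph's incidence matrix determines every $s$-sparse signal exactly when $2s$ is smaller than the girth. We recover random tables, whose record counts may far exceed the girth.

**Broken samples and planted matchings.** Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) study when unlinked samples reveal dependence. Moharrami, Moore, and Xu (2021) and Ding et al. (2021) locate recovery thresholds for matchings planted in random graphs. We borrow their union bound over alternating cycles with square-root weights. The parameter $d$ in Lemma 4 plays the role of their average degree. Here the support is arbitrary, counters are chosen with knowledge of the laws, and the lower bound must defeat a single binary decision.

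**Entropy and extremal graphs.** Hoory (2002) bounds the size of bipartite graphs of given girth. Babu and Radhakrishnan (2010) give an entropy proof. Lemma 1 applies entropy to weighted cycles, using the passage from entropy to Hölder-type inequalities found in Friedgut (2004). Our extremal supports are classical: generalized polygons (Van Maldeghem 1998) and an additive variant of the graphs of Füredi (1996).

To our knowledge, no earlier work bounds the decision budget independently of table size or determines its growth in the record count.

## 3 Problem Formulation and the Counter Budget

**Observation model.** Let $G$ be a finite simple bipartite graph whose vertices are rows and columns and whose edge set $E$ consists of cells. The full experiment observes the count table $N$ of $t$ i.i.d. records. For $S\subseteq E$, the stored experiment observes $X^S$, which consists of both margins and $(N_e)_{e\in S}$. The reverse deficiency $\epsilon_{S,t}$ is the smallest worst-case total variation error of a parameter-independent simulation of $N$ from $X^S$.

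Fix $0<\alpha<\beta<1$. For a null $P$ and an alternative $Q$, write $\Pi_t$ and $\Pi_t^S$ for the best size-$\alpha$ powers of randomized tests in the two experiments. Let $K_{\rm full}$ and $K_S$ be the least $t\ge1$ at which these powers reach $\beta$.

By Neyman–Pearson duality, the best power for laws $\mu$ against $\nu$ on a finite set is

$$\min_{0\le\lambda\le1/\alpha}\Big\{\lambda\alpha+\sum_x\big(\nu(x)-\lambda\mu(x)\big)_+\Big\}.\tag{1}$$

In particular, it is continuous in the two laws.

**Record allowance.** For an integer $z\ge0$, define

$$b_z=\min\{|S|:K_S\le K_{\rm full}+z\}.$$

At $z=0$ this is $b_{\rm preserve}$ under unit costs. Let $B_z(G,K)$ be the largest $b_z$ over pairs that are strictly positive on $E$ and have $K_{\rm full}\le K$. Set it to zero if there is no such pair.

**Support parameters.** The codegree $r(G)$ is the least integer $r\ge1$ such that any two distinct vertices have at most $r$ common neighbors. Call $(g,r)$ *admissible* for $G$ in either of two cases:

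- $g=3$ and $r(G)\le r$;
- $g\ge3$, $r=1$, and $G$ has no cycle shorter than $2g$.

In both cases, two distinct vertices are joined by at most $r$ paths of $g-1$ edges.

**Theorem 1 (Counter budgets).** *Fix $\alpha,\beta$ and $\eta\ge1$. There are constants $c,C>0$, depending only on these numbers, with the following properties.*

1. ***Loss certificate.*** *Let $(g,r)$ be admissible. For any family of strictly positive laws, put $\bar P=\sup_\theta P_\theta$ and*
$$\rho=t\Big(r\sum_{e\notin S}\bar P(e)^{g/2}\Big)^{2/g}.$$
*If $\rho\le1/2$, one decoder recovers $N$ from $X^S$ with probability at least $1-\rho^2$ under every law. Hence $\epsilon_{S,t}\le\rho^2$.*

2. ***Size-free budget.*** *If $(g,r)$ is admissible and $z\ge2$, then*
$$B_z(G,K)\le C\,r^{2/(g-2)}\max\{K,\,K^{7/4}/z\}^{g/(g-2)}.$$

3. ***Saturation.*** *Let $K\ge C$ and $z\le\eta K$. Every support satisfies $B_z(G,K)\ge c\,(r(G)-1)$. If $G$ has a subgraph with $n_1$ rows, $n_2$ columns, and*
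$$m\ge C\max\{n_1,\,n_2,\,n_1n_2/K\}\tag{2}$$
*cells, then also $B_z(G,K)\ge cm$.*

4. ***Sharp orders.*** *Let $K\ge C$ and $K^{3/4}\le z\le\eta K$. For every integer $r\ge1$,*
$$c\,r^2K^3\le\sup_{r(G)\le r}B_z(G,K)\le C\,r^2K^3.$$
*For $g\in\{4,6,8\}$, the supremum over supports of girth at least $2g$ lies between $cK^{g/(g-2)}$ and $CK^{g/(g-2)}$.*

5. ***Dichotomy.*** *Fix $K\ge C$ and $2\le z\le\eta K$. On any class of supports, $B_z(G,K)$ is bounded if and only if $r(G)$ is bounded.*

*Proof.* Section 4 proves Parts 1 and 2, and Section 5 proves Part 3. They imply Part 5 and the upper bounds in Part 4. For the lower bounds, we exhibit supports satisfying (2) with the constant $C_0$ obtained for Part 3.

Let $r_0$ and $q$ be the largest powers of two not exceeding $r$ and $K/C_0$, respectively. Take the field $\mathbb F$ of order $r_0q$ and an additive subgroup $W$ of order $r_0$. Index both rows and columns by $\mathbb F\times(\mathbb F/W)$. Join row $(a,x)$ to column $(b,y)$ when $x+y=ab+W$.

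A common neighbor of distinct rows $(a,x)$ and $(a',x')$ is determined by a solution $b$ of $(a-a')b+W=x-x'$. There are $r_0$ solutions if $a\ne a'$ and none otherwise. Columns are symmetric, so the codegree is at most $r$. The graph has $n_1=n_2=r_0q^2$ and $m=r_0^2q^3$. Thus (2) holds once $K\ge2C_0^2$, and $m\ge r^2K^3/(32C_0^3)$.

For girth, let $q$ be an odd power of two. Generalized quadrangles and hexagons of order $(q,q)$ exist, as do generalized octagons of order $(q,q^2)$ (Van Maldeghem 1998). Their incidence graphs have girth 8, 12, and 16. Up to absolute constants, their parameters $(n_1,n_2,m)$ are

$$(q^3,q^3,q^4),\qquad(q^5,q^5,q^6),\qquad(q^{10},q^{11},q^{12}).$$

In each case $m\asymp(n_1n_2/m)^{g/(g-2)}$, and all degrees exceed $q$. For large $K$, the largest $q$ with $n_1n_2/m\le K/C_0$ satisfies (2) and gives $m\asymp K^{g/(g-2)}$. ∎

## 4 Certifying a Size-Free Budget

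Fix an admissible pair $(g,r)$. Given a counter set $S$ and nonnegative cell weights $w$, write

$$[w]=\Big(r\sum_{e\notin S}w(e)^g\Big)^{1/g}.$$

Entropy is denoted by $H$, and logarithms are natural.

**Weighted cycle count.** A *labelled cycle* of length $L$ is a sequence of distinct vertices $v_0,\dots,v_{L-1}$ such that $v_0$ is a row and $e_i=v_{i-1}v_i\in E\setminus S$ for $i=1,\dots,L$. Indices are modulo $L$. Each cycle has $L$ labellings, and each of its cells is $e_1$ in exactly one of them.

**Lemma 1.** *For nonnegative weights $w_1,\dots,w_L$, the sum over labelled cycles of length $L$ satisfies*

$$\sum\prod_{i=1}^Lw_i(e_i)\le\prod_{i=1}^L[w_i].$$

*Proof.* Call the sum $Z$ and assume $Z>0$. Draw a labelled cycle $V$ with probability proportional to its term. For $0\le k<L$, set

$$H_k=\frac1L\sum_iH(v_i,\dots,v_{i+k}).$$

Submodularity of entropy, applied to consecutive windows, gives $H_{k+1}+H_{k-1}\le2H_k$. So $H_k$ is concave in $k$. We claim that

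$$H(V)\le\frac Lg\,(H_1+\log r).\tag{3}$$

The first and last edges of a path of $g+1$ edges determine it up to $r$ choices. A path of $L-g+1$ edges can be closed into a cycle of length $L$ in at most $r$ ways. Hence

$$H_{g+1}\le2H_1+\log r,\qquad H(V)\le H_{L-g+1}+\log r$$

whenever $L\ge2g$. In that case $L-g+1\ge g+1$, and concavity gives

$$H_{L-g+1}\le H_1+\frac{L-g}{g}(H_{g+1}-H_1).$$

These three inequalities prove (3).

The only other case is $g=3$ and $L=4$. The codegree bound gives $H(V)\le H_2+\log r$ and $H_2\le2H_0+\log r$. Concavity gives $H_2\le2H_1-H_0$. Therefore $3H_2\le4H_1+\log r$, and (3) follows again.

Finally, $\log Z=H(V)+\sum_i\mathbb E\log w_i(e_i)$. By (3),

$$\log Z\le\frac1g\sum_i\big\{H(e_i)+\mathbb E\log w_i(e_i)^g+\log r\big\}.$$

Jensen's inequality bounds the $i$th brace by $g\log[w_i]$. ∎

**Transportation decoder.** Let $\hat N$ maximize $\sum_en_e\log\bar P(e)$ over the nonnegative integer tables consistent with $X^S$, with a fixed tie rule. This is a transportation problem.

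Orient the positive cells of $\hat N-N$ from row to column and the negative cells in reverse. The result is an integer circulation on $G-S$. It decomposes without cancellation as

$$\hat N-N=\sum_\Gamma k_\Gamma(\mathbf 1_{\Gamma^+}-\mathbf 1_{\Gamma^-}),\qquad k_\Gamma\in\mathbb Z_{\ge0}.\tag{4}$$

Here $\Gamma$ runs over the cycles of $G-S$, each taken with both alternating sign patterns. Fix one such decomposition for each $N$.

Suppose $k_\Gamma\ge1$. Undoing one copy of $\Gamma$ in $\hat N$ leaves a feasible table. Optimality thus gives $\prod_{\Gamma^-}\bar P\le\prod_{\Gamma^+}\bar P$. Also $N_e\ge k_\Gamma$ on $\Gamma^-$, so $k_\Gamma\le\prod_{\Gamma^-}N_e$.

If $\Gamma$ has length $2j$, the multinomial moment formula gives $\mathbb E_\theta\prod_{\Gamma^-}N_e\le t^j\prod_{\Gamma^-}\bar P$. With $w=\sqrt{t\bar P}$, these facts yield

$$\mathbb E_\theta k_\Gamma\le\prod_{e\in\Gamma}w(e)\quad\text{for every }\theta\text{ and }\Gamma.\tag{5}$$

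*Proof of Part 1.* We have $\rho=[w]^2$. A cycle of length $2j$ has two sign patterns and $2j$ labellings. Equation (5) and Lemma 1 give

$$\Pr\nolimits_\theta(\hat N\ne N)\le\sum_{j\ge2}\frac{\rho^j}{j}\le\rho^2.\qquad∎$$

**Slack from extra records.** The next lemma turns a record allowance into power slack, uniformly over the laws.

**Lemma 2.** *If $\Pi_K\ge\beta$ and $z\ge2$, then*

$$\Pi_{K+z}\ge\beta+\frac{\beta(1-\beta)(\beta-\alpha)}{16}\Big(\frac z{K+z}\Big)^2.$$

*Proof.* Group the records into blocks of size $k=\lfloor(z+1)/3\rfloor\ge z/4$, and let $n=\lceil K/k\rceil$. Then $(n+2)k\le K+z$ and $n+1\le4(K+z)/z$.

There is a symmetric test $\phi$ on $n$ blocks with size exactly $\alpha$ and power exactly $\beta$. It is a mixture of an optimal test and the constant $\alpha$. Let $v$ be the total variation distance between the two laws of one block. Then $nv\ge\beta-\alpha$.

Let $\mu,\nu$ be the two laws of $n+2$ blocks, and let $\beta+\gamma$ be their best power. Take a minimizer $\lambda$ in (1), and put $\phi^*=\mathbf 1\{\nu>\lambda\mu\}$. Apply $\phi$ to blocks $1,\dots,n$. Let $\phi'$ be the same test with block $n+1$ in place of block $n$. Both have size $\alpha$ and power $\beta$, so

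$$\sum|\nu-\lambda\mu|\,|\phi^*-\phi|=\sum|\nu-\lambda\mu|\,|\phi^*-\phi'|=\gamma.$$

For $x,y\ge0$, the one-block laws satisfy $\|xQ^k-yP^k\|_1\ge xv$. To see this, keep the positive part if $x\ge y$ and the negative part otherwise. Summing out block $n+2$ therefore gives

$$\sum|\nu-\lambda\mu|\,F\ge v\,\mathbb E_\nu F$$

for every function $F\ge0$ of the first $n+1$ blocks.

Now $\phi(1-\phi)\le|\phi^*-\phi|$ and $(\phi-\phi')^2\le|\phi^*-\phi|+|\phi^*-\phi'|$. Hence

$$\mathbb E_\nu\,\phi(1-\phi)\le\gamma/v,\qquad\mathbb E_\nu(\phi-\phi')^2\le2\gamma/v.$$

For a symmetric function of $n$ i.i.d. variables, the Efron–Stein (1981) inequality reads $\operatorname{Var}_\nu\phi\le\frac n2\mathbb E_\nu(\phi-\phi')^2$. Thus

$$\beta(1-\beta)=\operatorname{Var}_\nu\phi+\mathbb E_\nu\,\phi(1-\phi)\le\frac{(n+1)\gamma}{v}\le\frac{(n+1)^2\gamma}{\beta-\alpha}.$$

The full experiment may discard records, so $\Pi_{K+z}\ge\beta+\gamma$. ∎

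**Decision loss.** A decoding error matters only through its effect on the likelihood ratio. For two laws, let $\bar P=\max(P,Q)$ and define

$$\psi(y)=1-\exp(-|y|),\qquad\Delta=\Big\langle\log\frac QP,\ \hat N-N\Big\rangle,\qquad x=\psi\Big(\log\frac QP\Big)=\frac{|P-Q|}{\bar P}.$$

Let $P^t,Q^t$ be the laws of $N$. Let $\lambda$ attain (1) for the stored experiment, and put $\phi=\mathbf 1\{Q^t>\lambda P^t\}$. Since $\phi(\hat N)$ is a function of $X^S$, Equation (1) gives

$$\Pi_t-\Pi_t^S\le\sum_n|Q^t(n)-\lambda P^t(n)|\,\mathbf 1\{\phi(\hat n)\ne\phi(n)\}.$$

When the two decisions differ, $\lambda$ lies between the likelihood ratios of $n$ and $\hat n$. The summand is then at most $(Q^t(n)+\lambda P^t(n))\psi(\Delta)$. Hence

$$\Pi_t-\Pi_t^S\le\frac2\alpha\max\{\mathbb E_P\psi(\Delta),\mathbb E_Q\psi(\Delta)\}.\tag{6}$$

The function $\psi$ is even and subadditive, so (4) gives $\psi(\Delta)\le\sum_\Gamma k_\Gamma\sum_{e\in\Gamma}x(e)$. Apply (5), and then Lemma 1 with $w_1=wx$ and all other weights equal to $w$. If $[w]^2\le1/2$, we obtain

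$$\Pi_t-\Pi_t^S\le\frac4\alpha\,[wx]\sum_{j\ge2}[w]^{2j-1}\le\frac8\alpha\,[wx]\,[w]^3.\tag{7}$$

*Proof of Part 2.* The claimed bound increases with $K$, so take $K=K_{\rm full}$. Since $b_z$ is nonincreasing in $z$, assume $2\le z\le2K$. Put $t=K+z\le3K$. Implied constants below depend only on $\alpha$ and $\beta$.

Let $a=\sum_e\sqrt{P(e)Q(e)}$. On $K-1$ records, the test that selects the larger likelihood has error sum at most $a^{K-1}$. Minimality of $K$ forces $a^{K-1}>\min(\alpha,1-\beta)$, which also holds for $K=1$. Thus $K(1-a)=O(1)$, and

$$\|w\|_2^2\le6K,\qquad\|wx\|_2^2=t\sum_e\frac{(P(e)-Q(e))^2}{\bar P(e)}\le8t(1-a)=O(1).$$

Let $S$ consist of the $s$ cells with largest $w$ and the $s$ cells with largest $wx$. For $f\in\{w,wx\}$, every unstored entry is at most $\|f\|_2/\sqrt s$. Therefore

$$[f]^2\le\kappa\|f\|_2^2,\qquad\kappa=r^{2/g}s^{-(g-2)/g}.$$

If $\kappa\le1/(12K)$, the loss in (7) is $O(K^{3/2}\kappa^2)$. The slack from Lemma 2 is $\Omega(z^2/K^2)$. So $\Pi_t^S\ge\beta$ whenever

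$$\kappa\le c_1\min\{1/K,\ z/K^{7/4}\}$$

for a small constant $c_1$. Choose the least such $s$. Since $|S|\le2s$ and $g/(g-2)\le3$, the bound follows. ∎

The selection amounts to two sorts, one by $\max(P,Q)$ and one by $(P-Q)^2/\max(P,Q)$.

## 5 Finite-Sample Lower Bounds and Separations

**From hidden scores to hard decisions.** Let $P$ be uniform on the cells of a subgraph $G'$ of $G$. A *score* is a function $h$ on these cells with $\mathbb E_Ph=0$, $\mathbb E_Ph^2=1$, and $|h|\le3$. For $u$ records, put

$$J_u^S(h)=\operatorname{Var}_P\big(\mathbb E_P[\langle h,N\rangle\mid X^S]\big).$$

Complete pairing gives the value $u$.

**Lemma 3.** *There is $\delta=\delta(\alpha,\beta,\eta)\in(0,1)$ with the following property. Suppose $1\le u\le\delta K$ and $s\ge0$. Suppose one score satisfies $J_u^S(h)\le\delta u$ for every set $S$ of at most $s$ cells of $G'$. Then $B_z(G,K)>s$ for all $z\le\eta K$.*

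*Proof.* Put $A=7/\min(\alpha,1-\beta)$ and $\tau^2=A/K$. Require $A\delta\le1/36$. Then $\tau^2\le u\tau^2\le1/36$, so $Q=(1+\tau h)P$ is a law between $P/2$ and $3P/2$.

With $K$ records, $\langle h,N\rangle$ has mean zero and variance $K$ under $P$. It has mean $K\tau$ and variance at most $3K/2$ under $Q$. Thresholding at $K\tau/2$ has errors at most $4/A$ and $6/A$ by Chebyshev's inequality. Hence $\Pi_K>\beta$.

The likelihood ratio of $u$ records is $1+\tau\langle h,N\rangle+R$, where

$$\mathbb E_PR^2=(1+\tau^2)^u-1-u\tau^2\le(u\tau^2)^2.$$

The stored likelihood ratio is its conditional expectation given $X^S$. For $|S|\le s$, the stored laws of one block of $u$ records therefore satisfy

$$\chi^2\le2\tau^2J_u^S(h)+2(u\tau^2)^2\le2u\tau^2\delta(1+A).$$

The stored statistic of $t$ records is a function of those of $\lfloor t/u\rfloor$ independent blocks and fewer than $u$ single records. The quantity $1+\chi^2$ is multiplicative and cannot increase under processing. For every $t\le(1+\eta)K$, the stored laws thus satisfy

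$$\log(1+\chi^2)\le A\delta\,\{2(1+\eta)(1+A)+1\}.$$

Power is at most $\alpha+\frac12\sqrt{\chi^2}$. A small $\delta$ gives $\Pi_t^S<\beta$ for all these $t$ and $S$.

Extend both laws by zero to $E$, so that counters outside $G'$ carry no information. Then mix each law with a small multiple of the uniform law on $E$. The finitely many strict inequalities persist by (1). The resulting strictly positive pair has $K_{\rm full}\le K$, and $K_S>(1+\eta)K$ whenever $|S|\le s$. ∎

**Large codegree.** We prove the first claim of Part 3. Assume $r(G)\ge2$ and put $k=\lfloor r(G)/2\rfloor$. After transposing if necessary, $G$ contains a complete $2\times2k$ subtable $G'$. Give its rows opposite signs. Group its columns into $k$ pairs with opposite signs. Let $h$ be the product of the row and column signs.

Reveal every count in each column pair touched by $S$. This can only increase the variance defining $J_u^S(h)$. The revealed part of $\langle h,N\rangle$ has variance at most $u|S|/k$.

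Given the revealed counts, the other $u'$ records have independent uniform rows and columns. Given also their margins, their pairing is uniform. Their conditional mean score is $TT'/u'$, where $T$ and $T'$ are independent sums of $u'$ fair signs. We read this as zero if $u'=0$. Given the revealed counts, this term has mean zero and variance at most one. Hence

$$J_u^S(h)\le u|S|/k+1.$$

For large $K$, Lemma 3 applies with $u=\lceil2/\delta\rceil$ and $s=\delta k/2\ge\delta(r(G)-1)/4$. ∎

**Dense subtables.** The next lemma shows that the stored statistic leaves most records unidentified. It needs no regularity or expansion assumption.

**Lemma 4.** *Let $P$ be uniform on a graph with $n_1$ rows, $n_2$ columns, and $m$ cells. Suppose*

$$u\le\min(n_1,n_2),\qquad d:=\frac{um}{n_1n_2}\ge1,\qquad|S|\le\frac m{6d}.$$

*For $u$ records, the conditional mean $\pi=\mathbb E[N\mid X^S]$ satisfies*

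$$\frac1u\,\mathbb E\|\pi\|_2^2\le\frac{11}{\log(1+d)}+\frac um.$$

*Proof.* Split each row into as few rows as possible of degree at most $\lceil m/n_1\rceil$, and treat the columns likewise. This refines the observation and can only increase $\mathbb E\|\pi\|_2^2$. The hypotheses give $m\ge\max(n_1,n_2)$. So there are now at most $2n_1$ rows, each of probability at most $2/n_1$, and similarly for columns. Let $X$ be the refined stored statistic, and redefine $\pi=\mathbb E[N\mid X]$.

Call a cell *active* if its row and column are both occupied. Bounding by the expected product of the two margins gives

$$\Pr(e\text{ active})\le\frac um+\frac{4u^2}{n_1n_2}=(1+4d)\frac um.\tag{8}$$

The row margin takes at most $\binom{2n_1+u}{u}\le(3\mathrm en_1/u)^u$ values, and the column margin has the analogous bound. A nonnegative integer variable $Y$ has $H(Y)\le1+\mathbb EY$, by comparison with the weights $2^{-1-y}$. Inactive cells have count zero. Therefore

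$$H(N_e\mid\text{margins})\le\Pr(e\text{ active})+u/m\le6du/m.$$

The counters add at most $u$ to the entropy, and so

$$H(X)\le u\log(9\mathrm e^3n_1n_2/u^2).$$

Let $e_1$ be the first record and put $p=\pi_{e_1}$. Given $X$, the law of $e_1$ is $\pi/u$. In particular, $\mathbb Ep=\mathbb E\|\pi\|_2^2/u$. Independence of the records gives

$$\mathbb E\log(mp/u)=I(e_1;X)\le H(X)/u.$$

Hence $\mathbb E\log(dp)\le\log(9\mathrm e^3)<6$. By (8),

$$\mathbb E\frac1{dp}=\frac{\mathbb E\,\#\{e:\pi_e>0\}}{du}\le\frac{1+4d}{d}\le5.$$

Since $\log(1+y)\le\log y+1/y$, we get $\mathbb E\log(1+dp)\le11$. Concavity gives $\log(1+dp)\ge\min(p,1)\log(1+d)$. Thus $\mathbb E\min(p,1)\le11/\log(1+d)$.

For the excess over one, apply Jensen's inequality to the convex function $y(y-1)_+$:

$$\mathbb E(p-1)_+=\frac1u\sum_e\mathbb E\,\pi_e(\pi_e-1)_+\le\frac1u\sum_e\mathbb E\,N_e(N_e-1)\le\frac um.\qquad∎$$

**One score against every counter set.** We prove the second claim of Part 3. Choose $D\ge1$ with $11/\log(1+D)\le\delta/16$, and let $C\ge16(D+1)/\delta$. On the subgraph in (2), take $u=\lceil Dn_1n_2/m\rceil$. Then

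$$D\le d\le D+1,\qquad u\le\frac\delta{16}\min(n_1,n_2,K).$$

Choose $c\le1/(6(D+1))$ with binary entropy at most $\delta/16$. There are at most $\exp(\delta m/16)$ sets $S$ with $|S|\le cm$. For each of them, define

$$M_S=\frac mu\operatorname{Cov}\big(\mathbb E[N\mid X^S]\big)+\frac1m\mathbf 1\mathbf 1^\top.$$

Since $\operatorname{Cov}N=\frac um(I-\frac1m\mathbf 1\mathbf 1^\top)$, we have $0\preceq M_S\preceq I$. Lemma 4 gives

$$\operatorname{tr}M_S=\frac mu\,\mathbb E\|\pi\|_2^2-u+1\le\frac{\delta m}8.$$

Let $\xi$ be a uniform sign vector and $\zeta$ an independent standard Gaussian vector. The usual Gaussian linearization, together with $\cosh y\le\exp(y^2/2)$, gives

$$\begin{aligned}
\mathbb E\exp(\xi^\top M_S\xi/4)&=\mathbb E\exp\langle(M_S/2)^{1/2}\zeta,\xi\rangle\le\mathbb E\exp(\zeta^\top M_S\zeta/4)\\
&=\det(I-M_S/2)^{-1/2}\le\exp(\operatorname{tr}M_S/2).
\end{aligned}$$

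The last step uses $1-y/2\ge\exp(-y)$ on $[0,1]$. The sum of these expectations over all $S$ is at most $\exp(\delta m/8)$. So one sign vector satisfies $\xi^\top M_S\xi\le\delta m/2$ for all these sets simultaneously.

The mean $\bar\xi$ of its entries obeys $\bar\xi^2\le\delta/2\le1/2$. Thus $h=(\xi-\bar\xi\mathbf 1)/\sqrt{1-\bar\xi^2}$ is a score. The total count is constant, so

$$J_u^S(h)\le\frac{2u}m\,\xi^\top M_S\xi\le\delta u.$$

Lemma 3 gives $B_z(G,K)>cm$. This completes the proof of Theorem 1. ∎

**Separation at zero allowance.** RCShift's default certificate is

$$U_{S,t}=\inf_R\sup_\theta\{1-(1-P_\theta(R))^t\},$$

where $R\subseteq E\setminus S$ ranges over sets for which $G-(S\cup R)$ is a forest. Its transfer test can pass only if $U_{S,t}\le1-\beta$.

**Corollary 1 (Full storage versus none).** *Let $K\ge4$ and $2^{1-K}<\min(\alpha,1-\alpha)$. For every sufficiently large $M$, some strictly positive pair on $M$ disjoint six-cycles has $K_{\rm full}\in\{K-1,K\}$ and*

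$$b_{\rm preserve}=b_{\rm universal}=M,\qquad b_2=0.$$

*At every $t\ge K_{\rm full}$, the bound $U_{S,t}\le1-\beta$ requires $|S|\ge(1-6\log(1/\beta)/t)M$.*

*Proof.* Let $P$ be uniform, let $h=\pm1$ alternate on each cycle, and put $Q=(1+\tau h)P$. The number $Z$ of records in positive cells is sufficient, and its laws do not depend on $M$. As $\tau$ runs from 0 to 1, $\Pi_K$ moves continuously from $\alpha$ to 1. Choose $\tau$ with $\Pi_K=\beta$. Then $k=K_{\rm full}$ has $\Pi_k=\beta$, and Lemma 2 forces $k\ge K-1$.

By the Neyman–Pearson lemma, there is an integer $j$ such that every optimal test on $k$ records accepts for $Z<j$ and rejects for $Z>j$. The assumption on $K$ gives $1\le j\le k-1$.

Suppose some cycle has no counter. Take any $k-3$ records of which $\min(j-1,k-3)$ are positive. Add either the three negative cells or the three positive cells of that cycle. The two tables have the same stored statistic and lie strictly on opposite sides of $j$. Hence $\Pi_k^S<\beta$, and $K_S>k$. One counter per cycle reconstructs every table, so $b_{\rm preserve}=b_{\rm universal}=M$.

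The codegree is one. For $S=\varnothing$ and $t=k+2$, Part 1 applies with $\rho\le2t(6M)^{-1/3}\to0$. By (6), the power loss is at most $2\rho^2/\alpha$. For large $M$ this is below the slack in Lemma 2, so $b_2=0$.

Finally, $R$ must meet every cycle without a counter. Thus $P(R)\ge(M-|S|)/(6M)$, while $U_{S,t}\le1-\beta$ requires $tP(R)\le\log(1/\beta)$ for some such $R$. ∎

## 6 Discussion and Limitations

**Codegree and cycle rank.** Cycle rank measures the cost of recovering every table. Once two extra records are allowed, codegree decides whether the worst-case cost of a two-law decision stays bounded. Enlarging the allowance from $K^{3/4}$ to any fixed multiple of $K$ changes the budgets in Part 4 only by a constant factor.

**Unresolved ranges.** For $2\le z\ll K^{3/4}$, our bounds do not match. At $z=2$, the worst-case budget for codegree $r$ lies between orders $r^2K^3$ and $r^2K^{21/4}$. For $g\notin\{3,4,6,8\}$, we do not prove that the exponent $g/(g-2)$ is sharp. Part 3 would match it if Erdős's girth conjecture holds, that is, if there are graphs with $n$ vertices, $\Omega(n^{g/(g-1)})$ edges, and girth at least $2g$.

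**Computation and scope.** The sharp budgets concern two known laws, unit costs, and fixed size and power. Only Part 1 covers composite families. The sorting rule attains the worst-case order but need not minimize cost on a given instance. We have not optimized the constants.

## 7 Reproducibility Statement

No claim depends on numerical computation. Beyond elementary probability and entropy, the proofs use Neyman–Pearson theory, the Efron–Stein inequality, and the existence of the stated generalized polygons.

## 8 Conclusion

For a two-law decision with a vanishing relative record allowance, bounded codegree lets the record count replace table size as the scale of linkage storage. The worst-case budget is then cubic in the record count and quadratic in the codegree. The lower bounds hold for all counter sets and tests, so no refinement of RCShift's certificates can improve this order.

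## References

- Babu, S. A., and Radhakrishnan, J. 2010. An entropy based proof of the Moore bound for irregular graphs. arXiv:1011.1058.
- Bai, Z., and Hsing, T. 2005. The broken sample problem. *Probability Theory and Related Fields* 131.
- Cao, S., Chen, R., Zhang, Z., Cao, R., Zhang, S., Dang, L., Zhang, J., and Dan, T. 2026. RCShift: Certifying when partial linkage suffices for finite-sample decisions. arXiv:2609.26207.
- Ding, J., Wu, Y., Xu, J., and Yang, D. 2021. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.
- Efron, B., and Stein, C. 1981. The jackknife estimate of variance. *Annals of Statistics* 9.
- Friedgut, E. 2004. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly* 111.
- Füredi, Z. 1996. New asymptotics for bipartite Turán numbers. *Journal of Combinatorial Theory, Series A* 75.
- Hoory, S. 2002. The size of bipartite graphs with a given girth. *Journal of Combinatorial Theory, Series B* 86.
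- Jiao, S., Wu, Y., and Xu, J. 2025. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
- Moharrami, M., Moore, C., and Xu, J. 2021. The planted matching problem: Phase transitions and exact results. *Annals of Applied Probability* 31.
- Van Maldeghem, H. 1998. *Generalized Polygons*. Birkhäuser.
- Zhao, M., Kaba, M. D., Vidal, R., Robinson, D. P., and Mallada, E. 2018. Sparse recovery over graph incidence matrices. arXiv:1803.09631.
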